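\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}{^{\leftarrow}}

\title{A short proof of the Drees--de Haan expansion\\ for estimated failure probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of a bivariate event too rare to have been observed can be
estimated by fitting the marginal tails and moving the event back into the range
of the data. Drees and de Haan showed that the error of this estimator is, to first
order, linear in the errors of the marginal fit. We give a short proof of their
theorem, for all signs of the extreme value indices and for failure sets that may
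approach the axes. The random set in which observations are counted is enclosed
between two deterministic sets, which are handled by dominated convergence and
Chebyshev's inequality. Several of the original assumptions are not needed. We also
correct a sign in the published statement and make explicit a bias condition that
the original proof uses and that cannot be omitted.

\medskip\noindent
\emph{Keywords:} asymptotic normality; exponent measure; failure set; framing sets;
multivariate extremes.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider a sea dike that is breached when the water level $X$ and the wave height
$Y$ of a storm form a point of some set $D$. If the dike is well designed, no
recorded storm lies in $D$, and $P\{(X,Y)\in D\}$ has to be found by extrapolation.
This requires estimating two marginal tails and the dependence between them. The
main theorem of Drees and de Haan \cite[Theorem 2.1]{DH} identifies the leading term
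of the resulting error, which comes from the marginal tails alone. Our purpose is to
prove this theorem more simply.

\subsection{Extreme value approximations}

Let $F_1,F_2$ be the distribution functions of $X,Y$. Put $U_i(t):=F_i\inv(1-1/t)$
for $t>1$ and $U_i(t):=-\infty$ otherwise. The quantile $U_i(tx)$ is approximated by
$T_{t,i}(x)$, where
\[
 T_{t,i}(x):=a_i(t)\frac{x^{\gamma_i}-1}{\gamma_i}+b_i(t),\qquad
 T_{t,i}\inv(z):=\Bigl(1+\gamma_i\frac{z-b_i(t)}{a_i(t)}\Bigr)_+^{1/\gamma_i}\in[0,\infty],
\]
$a_i>0$, and $\gamma_i$ is the extreme value index. Such expressions are read as
limits when the index is $0$, and $T_{t,i}\inv(-\infty):=0$. Note that
\begin{equation}\label{sign}
 T_{t,i}\inv(z)-x\ \text{ has the same sign as }\ z-T_{t,i}(x),\qquad 0<x<\infty .
\end{equation}
Pairs of functions act coordinatewise, as in $U(x,y)=(U_1(x),U_2(y))$. The dependence
is described by the exponent measure $\nu$ on $[0,\infty)^2$, for which
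$tP\{(X,Y)\in U(tB)\}\to\nu(B)$ on continuity sets bounded away from the origin. It
satisfies
\begin{equation}\label{nu}
 \nu(sB)=\nu(B)/s,\qquad \nu\{x\ge s\}=\nu\{y\ge s\}=1/s,\qquad s>0 .
\end{equation}
We give no $\nu$-mass to points with an infinite coordinate.

\subsection{Construction of the estimator}

We observe independent copies $(X_j,Y_j)$, $1\le j\le n$, of $(X,Y)$ and wish to
estimate $p_n:=P\{(X,Y)\in D_n\}$. Choose $k=k_n$ and $e_n>0$, and set $c_n:=ke_n/n$.
Let $\hat T_n$ be obtained from $T_{n/k}$ by substituting estimators
$\hat a_i,\hat b_i,\hat\gamma_i$ for $a_i(n/k),b_i(n/k),\gamma_i$. The estimator of
\cite{DH} standardizes by $\hat T_n\inv$, divides the failure set by $c_n$, and
compensates for this by homogeneity:
\[
 \hat p_n:=\frac1{ke_n}\sum_{j=1}^n
 \mathbf 1\bigl\{\hat T_n\inv(X_j,Y_j)\in c_n^{-1}\hat T_n\inv(D_n)\bigr\}.
\]

\subsection{Alternative approaches}

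De Haan and Sinha \cite{HS} proved asymptotic normality of a related estimator, with
particular marginal estimators and a narrower class of failure sets. Consistency
results are given in \cite[Chapter 8]{HF} and, allowing asymptotic independence,
in \cite{DDFH}.

The only proof of the general theorem that we know is the original one
\cite[Section 5]{DH}. It splits the error into six terms, selects truncation levels
by a case analysis on the indices and on the failure set, compares values of the
density of $\nu$ uniformly up to the axes, and establishes asymptotic equicontinuity
of an empirical process with six parameters. We use none of these steps. We do take
from \cite{DH} the view of $\hat p_n$ as the empirical measure of a deformed set, the
formula \eqref{H} for the deformation, and the idea of moving one coordinate at a
time. Monotonicity and Chebyshev's inequality also occur there, inside the
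equicontinuity argument.

Enclosing a random set between deterministic ones is a familiar device in work on the
empirical angular measure; see Einmahl, de Haan and Piterbarg \cite{EHP} and the
framing sets of Cl\'emen\c con et al.\ \cite{CJLSS}. Passing from countably many
parameter values to all of them by monotonicity is the argument behind P\'olya's
theorem on distribution functions, and was used for asymptotic linearity by
Jure\v ckov\'a \cite{J}. Lemma \ref{geom} is an elementary instance of
differentiation of sets in measure (cf.\ \cite{KW}). No result of these papers is
needed below.

\subsection{Outline}

Section \ref{main} explains the method, states the conditions and the theorem, and
compares them with the published version. Section \ref{proofs} contains the proofs.

\section{Main result}\label{main}

\subsection{Analysis of the estimation error}

The failure sets have the form $U(d_nS)\cap\R^2$ with $S$ fixed. The relative error
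of $\hat p_n$ will be of order $\eps_n:=\eps_{n,1}\vee\eps_{n,2}$, where
\[
 \eps_{n,i}:=k^{-1/2}w_n(\gamma_i),\qquad
 w_n(\gamma):=\begin{cases}\log c_n,&\gamma>0,\\ \frac12\log^2c_n,&\gamma=0,\\
 (d_nk/n)^{-\gamma},&\gamma<0.\end{cases}
\]
Apart from boundary effects, $d_n\hat p_n$ is the mass that a rescaled empirical
measure gives to a random deformation $\hat h(S)$ of $S$. On a deterministic set this
measure fluctuates by $O_P(k^{-1/2})=o_P(\eps_n)$. It is therefore enough to enclose
$\hat h(S)$ between deterministic sets whose masses differ by a small multiple of
$\eps_n$.

Two observations make this possible. First, on a suitable scale each coordinate of
$\hat h$ is an affine function of a positive deterministic function, so it can be
enclosed by varying a slope and an intercept. Second, a strip along an axis is a
half-plane minus a quadrant. Its mass can thus be found without using the tail
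approximations near the axis, where they fail.

\subsection{Conditions for asymptotic normality}

We keep the labels of \cite{DH}. Each of the following conditions is part of the
assumptions made there.

\begin{enumerate}
\item[(M1)] Each $F_i$ is continuous and strictly increasing on
$[x_i^0,F_i\inv(1)]\cap\R$ for some $x_i^0<F_i\inv(1)$.

\item[(M2)] There are functions $A_i$, with $|A_i|$ regularly varying of index
$\rho_i<0$, such that for every $\iota>0$ and some $t_0$, uniformly for $t,tx\ge t_0$,
\[
 \frac{U_i(tx)-T_{t,i}(x)}{a_i(t)}
 =O\bigl(|A_i(t)|\,x^{\gamma_i+\rho_i}(x^\iota\vee x^{-\iota})\bigr).
\]

\item[(M3)] For $i=1,2$, in probability,
\[
 k^{1/2}\Bigl(\frac{\hat a_i}{a_i(n/k)}-1,\ \frac{\hat b_i-b_i(n/k)}{a_i(n/k)},\
 \hat\gamma_i-\gamma_i\Bigr)\to(\alpha_i,\beta_i,\Gamma_i).
\]
\end{enumerate}
Here (M2) is the form (2.7) of the second order condition in \cite{DH}. As in that
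paper, joint weak convergence in (M3) is covered by passing to suitable versions.

\begin{enumerate}
\item[(Q1)] $D_n=U(d_nS)\cap\R^2$, where $S=\{(x,y)\in[0,\infty)^2: y\ge q(x)\}$ and
$q:[0,\infty)\to[0,\infty]$ is non-increasing and right-continuous with $q(0)>0$.
\end{enumerate}
Write $q\inv(y):=\inf\{x>0:q(x)\le y\}$, $x_l:=\inf\{x:q(x)<\infty\}$ and
$q(\infty):=\lim_{x\to\infty}q(x)$. Then $S=\{x\ge q\inv(y)\}$. This set is bounded
away from the origin, and it is an \emph{upper set}: increasing a coordinate does not
lead out of it.

\begin{enumerate}
\item[(Q2)] If $\gamma_1>1$ and $x_l=0$, then $x^{(1-\gamma_1)/2}|\log x|=O(q(x))$ as
$x\downarrow0$. If $\gamma_2>1$ and $q(\infty)=0$, then
$y^{(1-\gamma_2)/2}|\log y|=O(q\inv(y))$ as $y\downarrow0$.
\end{enumerate}
For the conditions on the dependence, let
\[
 \Delta_t(B):=tP\{T_t\inv(X,Y)\in B\}-\nu(B),\qquad
 \mathcal C:=\bigl\{S\cap([u,\infty)\times[v,\infty)):u,v>0\bigr\}.
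\]
Given parameters $(\vartheta_i,\chi_i,\xi_i)_{i=1,2}$, put
$g_i:=\gamma_i+k^{-1/2}\chi_i$, $g_i':=\gamma_i-k^{-1/2}\vartheta_i$ and
\begin{equation}\label{H}
 H_i(x):=\Bigl[1+\gamma_i\Bigl((1+k^{-1/2}\xi_i)\frac{c_n^{-g_i'}-1}{g_i'}
 +c_n^{-g_i}\,\frac{U_i(d_nx)-b_i(n/k)}{a_i(n/k)}\Bigr)\Bigr]_+^{1/\gamma_i}.
\end{equation}

\begin{enumerate}
\item[(D1)] For some positive function $A_0$, we have
$\Delta_{n/k}(H(C))=O(A_0(n/k))$ uniformly for $C\in\mathcal C$ and for parameters in
any bounded set.

\item[(D2)] $\nu$ has the density
$\eta(x,y)=(x^2+y^2)^{-3/2}\varphi(\arctan(y/x))$ with $\varphi$ continuous on
$[0,\pi/2]$.

\item[(S1)] $k\to\infty$, $k/n\to0$, $n=O(e_n)$, $d_n\asymp e_n$ and $\eps_n\to0$.

\item[(S2)] $A_i(n/k)=o(\eps_{n,i})$ for $i=1,2$, and $A_0(n/k)=o(\eps_n)$.
\end{enumerate}
Finally, the comparison of $p_n$ with $\nu(S)/d_n$ requires the counterpart of (D1) at
level $d_n$. We state it in the form in which the proof in \cite{DH} uses it; see
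Remark \ref{bias}.
\begin{enumerate}
\item[(D1$^*$)] $\Delta_{d_n}\bigl(T_{d_n}\inv(U(d_nC))\bigr)=o(\eps_n)$ uniformly for
$C\in\mathcal C$.
\end{enumerate}

\subsection{Asymptotic approximation of the estimator}

With $\gamma_i^-:=\gamma_i\wedge0$, define
\[
 J_1:=\int_{q(\infty)}^\infty q\inv(v)^{1-\gamma_1^-}\eta(q\inv(v),v)\,dv,\qquad
 J_2:=\int_{x_l}^\infty q(u)^{1-\gamma_2^-}\eta(u,q(u))\,du,
\]
\[
 L_i:=\begin{cases}\Gamma_i/\gamma_i,&\gamma_i>0,\\ \Gamma_i,&\gamma_i=0,\\
 \Gamma_i/\gamma_i^2+\beta_i-\alpha_i/\gamma_i,&\gamma_i<0.\end{cases}
\]

\begin{theorem}\label{thm}
Assume \textup{(M1)--(M3), (Q1), (Q2), (D1), (D2), (S1)} and \textup{(S2)}. Then
\begin{equation}\label{est}
 d_n\hat p_n=\nu(S)+\eps_{n,1}L_1J_1+\eps_{n,2}L_2J_2+o_P(\eps_n).
\end{equation}
If \textup{(D1$^*$)} holds as well, then
\begin{equation}\label{true}
 d_np_n=\nu(S)+o(\eps_n),
\end{equation}
and consequently
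\begin{equation}\label{goal}
 k^{1/2}d_n(\hat p_n-p_n)=w_n(\gamma_1)L_1J_1+w_n(\gamma_2)L_2J_2
 +o_P\bigl(w_n(\gamma_1)\vee w_n(\gamma_2)\bigr).
\end{equation}
\end{theorem}

We have dropped from \cite{DH} condition (S3), the positivity and variation
requirements on $\varphi$, the additional rectangles in (D1), and (Q2) for indices
$\gamma_i\le1$. Expansion \eqref{goal} is Theorem 2.1 of that paper, subject to two
corrections.

\begin{remark}[The sign]
The published formula has $-L_i$ in place of $L_i$. Lemmas 5.3 and 5.4 of \cite{DH}
give our sign; a minus is lost when they are combined in Corollary 5.5. Our sign is
also the expected one, since overestimating $\gamma_i$ makes the fitted tail heavier.
If the limit in (M3) is centered normal, the limit distribution of $\hat p_n$ is the
same with either sign.
\end{remark}

\begin{remark}[The bias]\label{bias}
At level $d_n$, the printed condition (D1) of \cite{DH} lists only certain rectangles,
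and no rate is imposed on its bound $A_0(d_n)$. The last step in the proof of Lemma 5.9
there applies it to a set of $\mathcal C$ and takes the error to be $o(\eps_n)$, as in
(D1$^*$). By \eqref{est}, the conclusion \eqref{goal} holds if and only if \eqref{true}
does. The following example, which is not used later, shows that the printed
conditions alone do not ensure this.

Take $\varphi\equiv1$ and $S=\{x,y\ge1,\ x+y\ge4\}$. Let $\varsigma$ be the signed measure
with density $\partial_x\partial_y\{(x+y-4)f(x,y)\}$, where $f\ge0$ is smooth, supported
in $(1,3)^2$ and positive at $(2,2)$. Then $\varsigma$ has zero marginals and vanishes on
the rectangles just mentioned, but $\varsigma(S)=-\int f(x,4-x)\,dx<0$. With
$n_j:=2^{4^j}$, let the law of $(X,Y)$ equal
$\nu+\sum_jn_j^{-11/10}\varsigma(\cdot/n_j)$ outside a large square. Its marginal tails
are standard Pareto, so (M2) holds with $\gamma_i=1$, $a_i(t)=b_i(t)=t$ and $A_i(t)=1/t$.
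Use the true values as estimators, and let $d_n=e_n=n$. Put $k=n^{1/2}$ if $n$ is one of
the $n_j$, and $k=\lceil\log n\rceil$ otherwise. Uniformly over Borel sets
$B\subset[1/2,\infty)^2$,
\[
 \Delta_t(B)=O(A_0(t)),\qquad A_0(t):=t\,(\min\{n_j:n_j\ge t/6\})^{-11/10}=O(t^{-1/10}),
\]
and $A_0(n/k)=o(k^{-1/2})$. Thus the printed conditions hold, with (M2) in the form above.
Yet along $n=n_j$ we have $d_np_n-\nu(S)\sim\varsigma(S)n^{-1/10}$, whereas
$\eps_n\asymp n^{-1/4}\log n$.
\end{remark}

\section{Proofs}\label{proofs}

Lemma \ref{marg} expands and orders the marginal deformations. Lemma \ref{geom}
computes their effect on $\nu$, and Lemma \ref{mean} transfers the result to the law of
the data. Lemma \ref{count} determines which observations are counted. The last three
lemmas serve for both $\hat p_n$ and $p_n$.

We mostly suppress the index $n$. All statements refer to large $n$, and $K$ is a
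constant that may change from line to line. Put $r:=d_n/e_n\asymp1$. By (S1),
\[
 k=O(c),\qquad k^{1/2}\eps\to\infty,\qquad k^{-1/2}\log c=O(\eps_i),\qquad \gamma_i>-1/2 ,
\]
and the limits $\omega_i:=\lim\eps_i/\eps\in\{0,1\}$ exist. One truncation serves in all
cases:
\[
 \kappa_i:=\gamma_i\vee1,\qquad \delta:=(k^{-1/2}\eps)^{1/2},\qquad
 \lambda_i:=\delta^{1/\kappa_i},\qquad \tau:=\eps^{-3/2},\qquad W_i:=[\lambda_i,\tau].
\]
Thus $k^{-1/2}=o(\delta)$, $\delta=o(\eps)$ and $W_i\subset[k^{-1/2},k]$. Let
$R:=\{(x,y)\in[0,\infty]^2:x\vee y\ge\tau/2\}$, and enclose $S$ between the upper sets
\[
 S^-:=S\cap([\lambda_1,\infty)\times[\lambda_2,\infty)),\qquad
 S^+:=\{(x,y)\in[0,\infty)^2:(x\vee\lambda_1,y\vee\lambda_2)\in S\}.
\]
Since $q(\lambda_1)$ and $q\inv(\lambda_2)$ are bounded away from $0$, the set
$S^+\setminus S^-$ is the disjoint union of the (possibly empty) strips
\[
 B_1:=[0,\lambda_1)\times[q(\lambda_1),\infty),\qquad
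 B_2:=[q\inv(\lambda_2),\infty)\times[0,\lambda_2).
\]

Condition (M2) enters only through the following estimate. For each fixed $x_0>0$,
\begin{equation}\label{second}
 T_{t,i}\inv(U_i(tx))=x(1+o(\eps))\quad\text{uniformly for }
 \begin{cases}x\ge x_0,&\text{if }t=n/k,\\ x\ge k^{-1/2},&\text{if }t=d_n.\end{cases}
\end{equation}
Indeed, (M2) with $\iota=|\rho_i|/3$ bounds the relative error by
$K|A_i(t)|(1\vee x^{4\rho_i/3})$ whenever this quantity is small. In both cases it is
$O(|A_i(n/k)|)=o(\eps)$. For $t=d_n=rc\,n/k$ this follows from
$x^{4\rho_i/3}\le Kc^{-2\rho_i/3}$ and Potter's bound
\cite[Proposition B.1.9]{HF}, by which $|A_i(sy)|\le2|A_i(s)|y^{2\rho_i/3}$ for all
$y\ge1$ and large $s$.

Call a sequence of pairs $h=(h_1,h_2)$ of continuous, strictly increasing functions
$h_i:W_i\to(0,\infty)$ a \emph{deformation with velocity} $\ell\in\R^2$ if
\begin{gather}
 h_i(x)/x\to1\quad\text{and}\quad |h_i(x)/x-1|\le K\eps\,(x^{-\kappa_i}\vee x^{1/2})
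 \qquad\text{uniformly in }x,\label{dom}\\
 (h_i(x)-x)/\eps\to\ell_i\,x^{1-\gamma_i^-}\qquad\text{locally uniformly on }(0,\infty).
 \label{vel}
\end{gather}
We always extend $h_i$ to a homeomorphism of $[0,\infty]$ by keeping $h_i(x)/x$ constant
on either side of $W_i$. This preserves \eqref{dom}, \eqref{vel} and inequalities
between deformations. Note that $h\le h'$ implies $h(B)\supset h'(B)$ for every upper
set $B$.

Now let the parameters in \eqref{H} depend on $n$. Call the restriction of $H/r$ to
$W_1\times W_2$ \emph{admissible} if, in each coordinate, the parameters
$(\vartheta_n,\chi_n,\xi_n)$ have a finite limit $(\vartheta,\chi,\xi)$, and
$\vartheta_n=-\chi_n$ unless $\gamma=0$. Its \emph{type} in that coordinate is
$(\chi,\zeta)$, where
\[
 \zeta:=(\chi-\gamma\xi)/|\gamma|\quad\text{if }\gamma\ne0,\qquad
 \zeta:=-\vartheta\quad\text{if }\gamma=0 .
\]
Every type in $\R^2$ is attained by parameters that do not depend on $n$.

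\begin{lemma}\label{marg}
Let $h$ be admissible, with type $(\chi_i,\zeta_i)$ in coordinate $i$.
\begin{enumerate}
\item[\textup{(i)}] $h$ is a deformation with velocity
\[
 \ell_i=\omega_i\cdot\begin{cases}-\chi_i/\gamma_i,&\gamma_i>0,\\
 \zeta_i-2\chi_i,&\gamma_i=0,\\ \zeta_i/\gamma_i,&\gamma_i<0.\end{cases}
\]
\item[\textup{(ii)}] If $h'$ is admissible with $\chi_i'<\chi_i$ and $\zeta_i'>\zeta_i$,
then $h_i'\ge h_i$ if $\gamma_i\ge0$, and $h_i'\le h_i$ if $\gamma_i<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $i$, except in $\eps_i$. As $rc\lambda\to\infty$, (M1) and \eqref{second} show
that $m(x):=T_{n/k}\inv(U(d_nx))/(rc)$ is continuous and strictly increasing on $W$, with
$m(x)=x(1+o(\eps))$ uniformly. Let
\[
 \psi(x):=\begin{cases}x^\gamma,&\gamma\ne0,\\ \log(rcx),&\gamma=0,\end{cases}\qquad
 \sigma:=\begin{cases}k^{-1/2}r^{-\gamma},&\gamma>0,\\ \eps_i,&\gamma\le0.\end{cases}
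\]
The last fraction in \eqref{H} equals $((rc\,m(x))^\gamma-1)/\gamma$. Substituting this
gives, as long as the bracket in \eqref{H} is positive,
\begin{equation}\label{affine}
 \psi(h(x))=c^{-\chi_n/\sqrt k}\,\psi(m(x))+\sigma\zeta_n ,
\end{equation}
where the intercept does not depend on $x$:
\[
 \sigma\zeta_n=\begin{cases}
 k^{-1/2}r^{-\gamma}(\chi_n-\gamma\xi_n)(1-c^{-g})/g,&\gamma\ne0,\\
 \log c+(1+k^{-1/2}\xi_n)(c^{-g'}-1)/g',&\gamma=0.\end{cases}
\]
In the first case $(1-c^{-g})/g\sim(1\vee c^{-\gamma})/|\gamma|$. In the second,
$(c^{-g'}-1)/g'=-\log c-(\vartheta+o(1))\eps_i$. Hence $\zeta_n\to\zeta$.

Since $c^{-\chi_n/\sqrt k}=1-(\chi+o(1))k^{-1/2}\log c$, we obtain, uniformly on $W$,
\begin{align*}
 (h(x)/m(x))^\gamma-1&=-(\chi+o(1))k^{-1/2}\log c+(\zeta+o(1))\sigma x^{-\gamma},
 &&\gamma\ne0,\\
 \log(h(x)/m(x))&=\eps_i\Bigl(\zeta-2\chi\,\frac{\log(rcx)}{\log c}+o(1)\Bigr),
 &&\gamma=0 .
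\end{align*}
On $W$, the term $\sigma x^{-\gamma}$ is at most $\sigma/\delta\to0$ if $\gamma>0$ and at
most $\eps\tau^{1/2}\to0$ if $\gamma<0$, while $\log(rcx)/\log c$ is bounded. So the
right-hand sides tend to $0$ uniformly, which also shows that the bracket in \eqref{H} is
positive. They are $O(\eps(1+x^{-\gamma}))$, and $-1/2<\gamma\le\kappa$, so \eqref{dom}
holds. Dividing by $\eps$ gives \eqref{vel}, because $\sigma=o(\eps_i)$ if $\gamma>0$ and
$k^{-1/2}\log c=o(\eps_i)$ if $\gamma<0$. This proves (i).

In (ii), $h'$ has the larger slope and the larger intercept in \eqref{affine}. As
$\psi(m)>0$ on $W$, it follows that $\psi(h')\ge\psi(h)$ there.
\end{proof}

\begin{lemma}\label{geom}
The integrals $J_1,J_2$ are finite, and every deformation $h$ with velocity $\ell$ satisfies
\[
 \nu(h(S^\pm))=\nu(S)-\eps(\ell_1J_1+\ell_2J_2)+o(\eps).
\]
\end{lemma}

\begin{proof}
For $(x,y)\in S$ with $x>0$ we have
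\begin{equation}\label{Q}
 x^{1-\kappa_1}\le K(2+y)^2/\log^2(2+y).
\end{equation}
This is clear unless $\gamma_1>1$, $x_l=0$, $x$ is small and $x^{1-\gamma_1}>2+y$. In that
case $(\gamma_1-1)|\log x|>\log(2+y)$, and (Q2) gives
$x^{1-\gamma_1}\le Ky^2/\log^2x$. Since $2+y\le K(x+y)$ on $S$, it follows that
\begin{equation}\label{major}
 \frac{x^{1-\kappa_1}\vee x^{3/2}}{(x+y)^3}\le\frac K{(2+y)\log^2(2+y)} .
\end{equation}
The right-hand side is integrable, and $\eta(x,y)\le K(x+y)^{-3}$ by (D2). In particular
$J_1<\infty$.

Let $S':=\{(x,h_2(y)):(x,y)\in S\}$ and $x_v:=q\inv(h_2^{-1}(v))$. The sections of $S'$
and $h(S)$ at height $v$ are $[x_v,\infty)$ and $[h_1(x_v),\infty)$. Thus
\[
 \frac{\nu(S')-\nu(h(S))}\eps
 =\int_0^\infty\Bigl(\frac1\eps\int_{x_v}^{h_1(x_v)}\eta(u,v)\,du\Bigr)dv .
\]
The expression in parentheses vanishes if $x_v\in\{0,\infty\}$. Otherwise \eqref{dom} and
\eqref{major}, applied at $(x_v,h_2^{-1}(v))\in S$, bound its modulus by
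$K/((2+v)\log^2(2+v))$. At continuity points of $q\inv$ with $0<q\inv(v)<\infty$, it tends
to $\ell_1q\inv(v)^{1-\gamma_1^-}\eta(q\inv(v),v)$ by \eqref{vel}. In the interior of the
intervals $\{q\inv=0\}$ and $\{q\inv=\infty\}$ it is eventually $0$. Only countably many
$v$ remain, so the integral tends to $\ell_1J_1$ by dominated convergence. The same
argument, with the coordinates exchanged and the other map equal to the identity, gives
$J_2<\infty$ and $(\nu(S)-\nu(S'))/\eps\to\ell_2J_2$.

This proves the expansion for $h(S)$. It carries over to $h(S^\pm)$, because by \eqref{Q}
\[
 \nu(h(B_1))\le K\lambda_1/q(\lambda_1)^2\le K\lambda_1^{\kappa_1}=K\delta=o(\eps),
\]
and likewise for $B_2$.
\end{proof}

\begin{lemma}\label{mean}
Consider either of the following situations:
\begin{enumerate}
\item[\textup{(a)}] $t=n/k$, $s=r$, and $G=H/r$ with admissible parameters not depending on $n$;
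\item[\textup{(b)}] $t=d_n$, $s=1$, $G=T_{d_n}\inv\circ U(d_n\,\cdot)$, and
\textup{(D1$^*$)} holds.
\end{enumerate}
Put $\mu(B):=st\,P\{T_t\inv(X,Y)\in sB\}$. Then $G$ agrees on $W_1\times W_2$ with a
deformation $h$, whose velocity $\ell$ is $0$ in case \textup{(b)}, and
\[
 \mu(R)=o(\eps),\qquad \mu(h(S^\pm))=\nu(S)-\eps(\ell_1J_1+\ell_2J_2)+o(\eps).
\]
\end{lemma}

\begin{proof}
The first assertion follows from Lemma \ref{marg} in case (a), and from (M1) and
\eqref{second} in case (b). By Lemma \ref{geom}, it remains to bound $\mu(R)$ and to show
that $\mu-\nu$ is $o(\eps)$ on $h(S^-)$, $h(B_1)$ and $h(B_2)$.

By (M1), $tP\{X\ge U_1(tx)\}=1/x$ for $x\ge x_0$, and similarly for $Y$. So \eqref{sign} and
\eqref{second} show that the half-planes $\{x\ge u\}$ and $\{y\ge u\}$ have $\mu$-mass
$(1+o(\eps))/u$, uniformly for $u$ bounded away from $0$. By \eqref{nu}, $\mu-\nu$ is
$o(\eps)$ on these half-planes, and $\mu(R)+\nu(R)=O(1/\tau)=o(\eps)$. Changes inside $R$
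can therefore be ignored.

If $C\in\mathcal C$ and $C\subset S^-$, then $h(C)$ and $G(C)$ agree outside $R$, since both
maps send $C\setminus(W_1\times W_2)$ into $R$. Moreover,
$(\mu-\nu)(G(C))=s\Delta_t(sG(C))=o(\eps)$ by (D1) and (S2), or by (D1$^*$). Hence $\mu-\nu$
is $o(\eps)$ on $h(C)$. This applies to $C=S^-$ and, if $B_1$ is not empty, to the quadrant
$Q=[\lambda_1,\infty)\times[q(\lambda_1),\infty)$. But $h(B_1)$ is the half-plane
$\{y\ge h_2(q(\lambda_1))\}$ minus its subset $h(Q)$, so $\mu-\nu$ is $o(\eps)$ on $h(B_1)$
too. The strip $B_2$ is treated symmetrically.
\end{proof}

Let $S^\circ:=S\cap(1/d_n,\infty)^2$, so that $D_n=U(d_nS^\circ)$ and $S^-\subset S^\circ$.

\begin{lemma}\label{count}
Let $h$ be a deformation, let $f_1,f_2$ be non-decreasing on $(1/d_n,\infty)$, and let
$z\in[0,\infty]^2\setminus R$. Suppose that $v=(v_1,v_2)$ is such that $v_i-f_i(u)$ has the
same sign as $z_i-h_i(u)$ for all $u\in W_i$, $i=1,2$. Then
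\[
 z\in h(S^-)\quad\Longrightarrow\quad v\in f(S^\circ)\quad\Longrightarrow\quad z\in h(S^+).
\]
\end{lemma}

\begin{proof}
Put $y:=h^{-1}(z)$; then $y_i<\tau$ because $z\notin R$. If $y\in S^-$, then $y_i\in W_i$ and
so $v=f(y)$. Next suppose that $v=f(x)$ with $x\in S^\circ$. For every
$u\in(y_i\vee\lambda_i,\tau]$ we have $f_i(x_i)=v_i<f_i(u)$, hence $x_i<u$. Thus
$x_i\le y_i\vee\lambda_i$, and $y\in S^+$ because $S$ is an upper set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Take $\mu$ and $h$ from Lemma \ref{mean}(b). By \eqref{sign}, Lemma \ref{count} applies with
$f=U(d_n\,\cdot)$, $v=(X,Y)$ and $z=T_{d_n}\inv(X,Y)$ whenever $z\notin R$. Hence
\[
 \mu(h(S^-))-\mu(R)\le d_np_n\le\mu(h(S^+))+\mu(R),
\]
which proves \eqref{true}. We prove \eqref{est} in three steps.

\smallskip
\emph{Deterministic sets.} Let $Z_j:=T_{n/k}\inv(X_j,Y_j)/r$ and
$\hat\mu(B):=(r/k)\sum_j\mathbf 1\{Z_j\in B\}$. With $\mu$ now taken from
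Lemma \ref{mean}(a), $\hat\mu(B)$ has mean $\mu(B)$ and variance at most $r\mu(B)/k$. For each
choice of rational types in the two coordinates, fix an admissible $h$ whose parameters do not
depend on $n$, and call this countable family $\mathcal H$. Since $k\eps^2\to\infty$,
Chebyshev's inequality and Lemma \ref{mean} give, in probability,
\begin{equation}\label{cheb}
 \frac{\hat\mu(R)}\eps\to0,\qquad
 \frac{\hat\mu(h(S^\pm))-\nu(S)}\eps\to-\ell_1J_1-\ell_2J_2\quad(h\in\mathcal H).
\end{equation}
Every subsequence has a further subsequence along which (M3) and all of \eqref{cheb} hold
almost surely. Fix such a subsequence and an outcome at which they hold. It suffices to show
that then
\begin{equation}\label{path}
 (d_n\hat p_n-\nu(S))/\eps\to\omega_1L_1J_1+\omega_2L_2J_2 .
\end{equation}

\emph{The estimated deformation.} In each coordinate, write $a=a(n/k)$ and $b=b(n/k)$, and
choose the parameters of $H$ by
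\[
 \chi_n=-\vartheta_n=k^{1/2}(\hat\gamma-\gamma),\qquad
 1+k^{-1/2}\xi_n=\hat s:=\frac{\hat a-\hat\gamma(\hat b-b)}a .
\]
By (M3), $\chi_n\to\Gamma$ and $\xi_n\to\alpha-\gamma\beta$. The resulting $\hat h$ is
therefore admissible, and its velocity is $\ell_i=-\omega_iL_i$ by Lemma \ref{marg}(i). Put
$f(x):=c^{-1}\hat T_n\inv(U(d_nx))$. We claim that
\begin{equation}\label{conj}
 0<f(x)<\infty\quad\text{and}\quad \hat T_n(f(x))=T_{n/k}(r\hat h(x)),\qquad x\in W .
\end{equation}
Write $U(d_nx)=b+au$, so that $u=((rc\,m(x))^\gamma-1)/\gamma>0$ with $m$ as in the proof of
Lemma \ref{marg}. Then $1+\hat\gamma(U(d_nx)-\hat b)/\hat a=(a/\hat a)(\hat s+\hat\gamma u)$,
and the first claim says that this is positive. That is clear for $\gamma>0$. For $\gamma=0$
we have $\hat\gamma u=O(k^{-1/2}\log c)\to0$. For $\gamma<0$, $u$ is bounded, so
$k^{1/2}(\hat s+\hat\gamma u)=m(x)^\gamma/\eps_i+O(1)$, which tends to $\infty$ uniformly on
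$W$ since $\eps\tau^{1/2}\to0$. The second claim follows because both sides equal
$b+a\{\hat s(c^{-\hat\gamma}-1)/\hat\gamma+c^{-\hat\gamma}u\}$.

\smallskip
\emph{The enclosure.} By \eqref{conj}, \eqref{sign} and the analogue of \eqref{sign} for
$\hat T_n$, Lemma \ref{count} applies to $\hat h$, $f$, $v=\hat T_n\inv(X_j,Y_j)$ and $z=Z_j$
whenever $Z_j\notin R$. The $j$th observation is counted by $\hat p_n$ exactly when
$v\in f(S^\circ)$. By Lemma \ref{marg}(ii), there are $\underline h,\overline h\in\mathcal H$,
with types as close as we like to those of $\hat h$, such that eventually
$\underline h\le\hat h\le\overline h$. As $S^\pm$ are upper sets, we conclude that
\[
 \hat\mu(\overline h(S^-))-\hat\mu(R)\ \le\ d_n\hat p_n\ \le\
 \hat\mu(\underline h(S^+))+\hat\mu(R).
\]
The velocity is a continuous function of the types, so \eqref{cheb} yields \eqref{path}. This
proves \eqref{est}, and subtracting \eqref{true} gives \eqref{goal}.
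\end{proof}

\end{document}
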